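# How Many Votes Is a Temperature Worth? Cooled Diffusion Decoding for Structured Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model over node labels can be turned into a predictor by voting over many samples, or by scaling the noise of a single run by a temperature $\tau<1$. This paper determines how the two are related when the denoiser is exact and the labels have arbitrary dependencies. For whole labelings, one run is worth $2/\tau^2-1$ votes: each labeling is returned at least as often as it would win a majority of that many samples. For independent binary labels, cooling and voting have exactly the same output law. For individual nodes with dependent labels, the equivalence fails, but only slowly. On $n$ nodes, the worst-case error is $(4/\pi+o(1))\sqrt{(1-\tau^2)\ln n}$ times the Bayes error. We also find the sharp factor for deterministic decoding with an arbitrary discrete noise schedule.

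## 1 Introduction

In this paper, we study how a joint distribution over node labels is converted into one prediction. Jang et al. [1] learn such a distribution with a diffusion probabilistic model (DPM) [2]. Their method, DPM-SNC, predicts by running the reverse process without noise and choosing the largest coordinate at each node. Their Appendix F reports that accuracy rises as the temperature falls, and that one noise-free run is about as accurate as node-wise aggregation of $2^{10}$ samples.

However, it is unclear why removing noise should imitate a vote. Cooling is usually understood as a search for the most likely output, and the most likely labeling can be wrong at almost every node. We therefore ask: *how many votes is a temperature worth?*

**Contribution.** We answer this question for graph-level and node-level accuracy, the two measures that [1] uses on small inductive graphs.

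- We prove that one cooled run does at least as well on every labeling as a majority vote of $2/\tau^2-1$ samples. For a cluster of labelings, the majority becomes a supermajority, and we find the optimal quota. This gives the exact worst-case graph-level accuracy (Section 4).
- For the deterministic decoder, we show that the worst-case node-level error is $(4/\pi+o(1))\sqrt\Lambda$ times optimal, where $\Lambda$ is an explicit length of the noise schedule. The bound is independent of the numbers of nodes and classes (Section 5).
- In continuous time, we obtain the sharp factor at every temperature. At a finite final signal-to-noise ratio, the graph size can be replaced by a measure of label dependence (Section 5).

## 2 Related Work

**Low-temperature diffusion sampling.** Scaling the noise does not sample the tempered distribution [3]. Xu et al. [4] show experimentally that it can drop modes, and they analyze an alternative for well-separated Gaussian mixtures. Skreta et al. [5] recover the tempered distribution by reweighting many trajectories. We analyze the uncorrected sampler.

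**Prediction from generative models.** The noise-free reverse process finds the mode of Gaussian data and empirically finds high-density images [6]. Fesl et al. [7] study it as an approximation of the conditional mean. At $\tau=1$, an exact sample has at most twice the Bayes error, by the argument of Cover and Hart [8]. We know of no earlier distribution-free guarantee on the classification accuracy of cooled decoding.

**Proof techniques.** We use the correspondence between DPMs and stochastic localization [9, 10]. The connection to annealed mean shift appears in [11], and our discrete descent inequality is the usual EM argument for mean shift [12]. Theorem 1 uses a scale function, as in the computation of fixation probabilities [13]. The potential and transition profile behind $4/\pi$ adapt the Modica–Mortola argument [14]. Our lower bounds resemble Neal's funnel [15], rebuilt inside the hypercube.

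## 3 Cooled Diffusion Decoding for Structured Node Classification

### 3.1 Measures of accuracy

Fix a graph with $n$ nodes to predict and $C\ge2$ classes. A labeling is a vector $y\in\{0,1\}^{nC}$ with one one-hot block per node. Let $p$ be any distribution over labelings, for example $p(\cdot\mid G)$, or $p(\cdot\mid G,y_L)$ when some labels are known.

We compare a prediction $\hat y$ with an independent $y\sim p$. Its *graph-level accuracy* is $\Pr(\hat y=y)$. Its *node-level error* $\operatorname{err}(\hat y)$ is the expected number of misclassified nodes. The least possible error, OPT, is attained by a Bayes labeling $y^*$, which takes a most likely class at each node. The *error ratio* is $\operatorname{err}(\hat y)/\mathrm{OPT}$, and we exclude point masses.

### 3.2 The decoder

Define
$$\rho_{t,X}(y)\propto p(y)\exp\big(\langle y,X\rangle-t|y|^2/2\big),\qquad m(t,X)=\mathbb E_{\rho_{t,X}}[y].$$
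For a noisy label $y'=\sqrt{\bar\alpha}\,y+\sqrt{1-\bar\alpha}\,\epsilon$, put $t=\bar\alpha/(1-\bar\alpha)$ and $X=ty'/\sqrt{\bar\alpha}$. Then $t$ is the signal-to-noise ratio, $\rho_{t,X}$ is the posterior, and $m$ is the exact denoiser. In these coordinates, the reverse step of [1, 2] from $t$ to $t'>t$ has mean $X+(t'-t)m(t,X)$.

**Deterministic decoder.** Given a schedule $0=t_0<t_1<\dots<t_T$, set
$$X_0=0,\qquad X_{k+1}=X_k+(t_{k+1}-t_k)\,m(t_k,X_k),\tag{1}$$
and return the node-wise argmax of $m(t_T,X_T)$.

**Decoder at temperature $\tau$.** Scaling the noise by $\tau\in[0,1]$ and taking small steps gives
$$X_0=0,\qquad dX_t=m(t,X_t)\,dt+\tau\,dB_t.\tag{2}$$
Let $\hat y_\lambda$ be the node-wise argmax of $m(\lambda,X_\lambda)$. For $\tau>0$, the posterior converges to a point mass at some labeling $\hat y_\infty$ (Appendix A.1). We write $\delta=1-\tau^2$ and $\nu=1/\tau^2$.

## 4 Cooling as a Vote over Labelings

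Let $I_q(a,b)$ be the distribution function of $\mathrm{Beta}(a,b)$ at $q$. For integers $a,b$, it is the probability of at least $a$ successes in $a+b-1$ trials with success probability $q$. Thus $I_q(\nu,\nu)$ is the probability of winning a majority of $2\nu-1$ votes, and it extends this notion to noninteger $\nu$.

**Theorem 1.** *Let $0<\tau\le1$, and let $A$ be a nonempty proper subset of the support of $p$. Suppose that labelings in $A$ differ from each other on at most $r$ nodes, and from the rest of the support on at least $D\ge\max(r,1)$ nodes. Then*
$$\Pr(\hat y_\infty\in A)\ \ge\ I_{p(A)}(a,\,2\nu-a),\qquad a=\nu+(\nu-1)\frac{r}{2D-r}.$$
*In particular, $\Pr(\hat y_\infty=y)\ge I_{p(y)}(\nu,\nu)$ for every $y$, with equality when $p$ has two support points. The bound is optimal for every even $r$, every $D$, and every value of $p(A)$.*

The quota $a$ ranges from a simple majority, when $r=0$, to unanimity, when $r=D$.

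**Corollary 1.** *Let $0<\tau\le1$.*

*(a) If the labels are independent and binary and $\nu$ is an integer, then $\hat y_\infty$ has exactly the law of the node-wise majority of $2\nu-1$ independent samples.*

*(b) Among distributions whose best achievable graph-level accuracy is $q\in(0,1)$, the infimum of the graph-level accuracy of $\hat y_\infty$ is $q\,I_q(\nu,\nu)$.*

For example, halving the noise variance is worth three votes, and $\tau=0.1$ is worth 199. Ordinary sampling has worst-case graph-level accuracy $q^2$, so cooling improves the worst case exactly when $q>1/2$.

The proofs are in Appendix A. The idea is to imagine holding the vote at time $t$, with ballots drawn from the current posterior. The probability that $A$ wins this vote is a submartingale.

## 5 Theoretical Analysis of Node-Level Error

A node-wise vote has error ratio at most 3 for any number of samples. Indeed, it can depart from $y^*$ at a node only if at least half the samples do, and Markov's inequality applies. Cooling has no constant guarantee, and we now determine its loss.

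Define the length of a schedule by
$$\Lambda=\sum_{k=1}^{T-1}\frac{2(t_{k+1}-t_k)}{t_{k+1}+t_k}\ \le\ \min\{2T,\ \ln(t_T/t_1)\}.$$

**Theorem 2.** *For all $n$, $C$, $p$ and every schedule, decoder (1) has error ratio at most*
$$\frac4\pi\sqrt\Lambda+O\big((1+\Lambda)^{1/8}\big),\tag{3}$$
*with an absolute implied constant. Conversely, for every schedule, some distribution over binary labels gives error ratio at least $(4/\pi-o(1))\sqrt\Lambda$. Here $o(1)\to0$ as $\Lambda\to\infty$, uniformly over schedules.*

For decoder (2), let $K=K(p)$ be the least number such that the covariance $\Sigma$ of every $\rho_{t,X}$ satisfies $\Sigma\preceq K\operatorname{diag}(\Sigma)$. This is a version of spectral independence [16]. The covariance of one node is diagonally dominant, so Cauchy–Schwarz gives $K\le2n$. If the labels split into independent groups of at most $s$ nodes, then $K\le2s$.

**Theorem 3.** *Let $0\le\tau<1$.*

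*(a) For every $p$ and finite $\lambda$, the error ratio of $\hat y_\lambda$ is at most (3), with $\Lambda$ replaced by $(1-\tau^2)\ln(1+K\lambda)$.*

*(b) Fix $\tau$, $C$ and $\lambda\in(0,\infty]$, with $\lambda$ finite if $\tau=0$. As $n\to\infty$,*
$$\sup_p\frac{\operatorname{err}(\hat y_\lambda)}{\mathrm{OPT}}=\Big(\frac4\pi+o(1)\Big)\sqrt{(1-\tau^2)\ln n}.$$

Appendix B proves the upper bounds and Appendix C the lower bounds. Informally, the decoder can drift only by using up posterior variance. Each label that it flips must also pass through fractional values, and the remaining variance limits how many labels can do so at once. The constant comes from the cost $\int_0^1\sqrt{u(1-u)}\,du=\pi/8$ of one flip.

**Comparison with exact tempering.** Fix $\nu>1$ and let $k=\lceil\frac{\nu}{\nu-1}\log_2n\rceil$. With probability $1/n$, let all labels be one. Otherwise, let the first $k$ labels be uniform and the rest zero. Then $\mathrm{OPT}=O(\ln n)$. The all-ones labeling has error $n-O(\ln n)$, yet it is the mode and has probability at least $1/2$ under the law proportional to $p^\nu$. Both mode finding and exact tempering therefore have error ratio $\Omega(n/\ln n)$. For node-level accuracy, noise scaling is much safer than the procedures it is usually said to approximate.

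## 6 Conclusion and Discussion

We have shown that temperature $\tau$ is worth $2/\tau^2-1$ votes on whole labelings, and exactly that many on independent binary labels. Under arbitrary dependence, its node-level loss grows as the square root of a logarithm, with leading constant $4/\pi$.

**Limitations.** We assume an exact denoiser for the distribution being decoded. We do not analyze learning error or the manifold-constrained approximation that [1] uses to condition on known labels. Positive temperatures are treated in continuous time, and the node-level lower bounds are asymptotic.

## A Details of cooling as a vote

### A.1 Preliminaries

The drift in (2) is bounded and Lipschitz, so the equation has a unique strong solution. Write $\rho_t=\rho_{t,X_t}$, with mean $m_t$ and covariance $\Sigma_t$. Put $V_t=\operatorname{tr}\Sigma_t$ and $v_t=\mathbb EV_t$. For $y$ in the support, Itô's formula gives
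$$d\ln\rho_t(y)=\tau\langle y-m_t,dB_t\rangle+\tfrac12\big(\delta V_t-|y-m_t|^2\big)dt,\tag{4}$$
$$d\rho_t(y)=\rho_t(y)\Big[\tau\langle y-m_t,dB_t\rangle+\tfrac\delta2\big(V_t-|y-m_t|^2\big)dt\Big].\tag{5}$$
Hence $V_t=\mathbb E_{\rho_t}|y|^2-|m_t|^2$ has drift
$$-\tau^2\operatorname{tr}\Sigma_t^2-\tfrac\delta2\operatorname{Var}_{\rho_t}\big(|y-m_t|^2\big)\tag{6}$$
and is a supermartingale.

For $\tau>0$, we get $v_t'\le-\tau^2v_t^2/(nC)$, so $v_t\le\nu nC/t$ and $V_t\to0$ almost surely. Since $V_t\ge1-\sum_y\rho_t(y)^2$ and $\rho_t$ is continuous, $\rho_t$ converges to a point mass.

Exponential tilts compose. After a stopping time $\sigma$, the posterior therefore evolves as a fresh run with prior $\rho_\sigma$. We call this *restarting*.

### A.2 Proof of Theorem 1

**The inequality.** Let $q_t=\rho_t(A)$. Condition $\rho_t$ on $A$ and on its complement. Let $V^{\rm in},V^{\rm out}$ be the two total variances, and let $\Delta$ be the first mean minus the second. We have
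$$V_t=qV^{\rm in}+(1-q)V^{\rm out}+q(1-q)|\Delta|^2.$$
Summing (5) over $A$ gives
$$dq=q(1-q)\Big[\tau\langle\Delta,dB\rangle+\tfrac\delta2\big((2q-1)|\Delta|^2+V^{\rm out}-V^{\rm in}\big)dt\Big].\tag{7}$$

The squared distance between labelings is twice the number of differing nodes. Thus $V^{\rm in}\le r$ and $V^{\rm in}+V^{\rm out}+|\Delta|^2\ge2D$. With $\kappa=r/(2D-r)\in[0,1]$, this implies
$$\kappa|\Delta|^2\ge\kappa(2D-r)-\kappa V^{\rm out}\ge V^{\rm in}-V^{\rm out}.$$

The function $h(q)=I_q(a,2\nu-a)$ satisfies $q(1-q)h''=(\nu-1)(1+\kappa-2q)h'$. Since $\tau^2(\nu-1)=\delta$, the drift of $h(q_t)$ is
$$\tfrac\delta2\,q(1-q)\,h'(q)\big(\kappa|\Delta|^2+V^{\rm out}-V^{\rm in}\big)\ge0.\tag{8}$$
So $h(q_t)$ is a bounded submartingale with limit $\mathbf 1\{\hat y_\infty\in A\}$, which proves the inequality. For two support points and $r=0$, expression (8) vanishes and equality holds.

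**Optimality.** Let $r\ge2$ be even. Let $A$ consist of the indicators of $M$ disjoint sets of $r/2$ nodes, with equal probabilities. Let the only other labeling be the indicator of a further disjoint set of $D-r/2$ nodes.

Let $\pi_j(t)$ be the conditional posterior weights within $A$. Then $V^{\rm in}=r(1-\sum_j\pi_j^2)$ and $|\Delta|^2=2D-V^{\rm in}\ge D$, so (8) is $O(\max_j\pi_j)$. By (2), $\pi_j(t)\le e^{rt}e^{G_j}/\sum_le^{G_l}$ for i.i.d. Gaussians $G_j$ whose law does not depend on $M$. Consequently, $\mathbb Eh(q_t)\to h(q_0)$ as $M\to\infty$, uniformly on each bounded interval $[0,S]$.

A submartingale in $[0,1]$ has expected quadratic variation at most one. Some deterministic $t\le S$ therefore satisfies
$$\mathbb E\big[(q_t(1-q_t)h'(q_t))^2\big]\le\nu/S.$$
For this $t$, we have $\mathbb E[q_t(1-q_t)]\to0$ as $S\to\infty$, uniformly in $M$. Restart at $t$ and apply the inequality to the labeling outside $A$:
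$$\Pr(\hat y_\infty\in A)\le\mathbb EI_{q_t}(\nu,\nu)\le\mathbb Eh(q_t)+O\big(\mathbb E[q_t(1-q_t)]\big).$$
The last step holds because both functions are Lipschitz and agree at 0 and 1. Let $M\to\infty$ and then $S\to\infty$. ∎

### A.3 Proof of Corollary 1

In (a), equation (2) splits into independent two-point problems, and equality holds in each.

In (b), the best achievable accuracy is $q=\max_yp(y)$. Theorem 1 applied to a mode gives the lower bound. For the upper bound, give one labeling $y$ mass $q$. Spread the remaining mass equally over $M$ labelings that differ from each other on 2 nodes and from $y$ on $D$ nodes. Applying Theorem 1 to this cluster gives $\Pr(\hat y_\infty=y)\le I_q(\nu,\nu)+o(1)$ as $D\to\infty$. The cluster contributes at most $1/M$ to the accuracy. Let $M,D\to\infty$. ∎

## B Upper bounds on node-level error

### B.1 A potential that counts flipped labels

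Put $W(z)=\sum_jz_j(1-z_j)$. A distribution over labelings with mean $m$ has total variance $W(m)$. We have $V_0\le2\,\mathrm{OPT}$ and $\operatorname{err}(\hat y)\le\mathrm{OPT}+\frac12\mathbb E\|\hat y-y^*\|_1$. A bound $\mathbb E\|\hat y-y^*\|_1\le RV_0$ thus gives error ratio at most $1+R$.

For $0<\varepsilon\le1/2$ and $z\in[0,1]^{nC}$, define
$$\psi(x)=c\int_0^x\min\Big\{\sqrt{u(1-u)},\frac{u(1-u)}\varepsilon\Big\}du,\qquad\Phi(z)=\sum_j\psi(|z_j-y_j^*|),$$
where $c$ is chosen so that $\psi(1)=1$. Then $c\le3$ and $c=8/\pi+O(\varepsilon^3)$.

**Lemma 1.** *We have $|\nabla\Phi|\le c\sqrt W$, and $\nabla\Phi$ is Lipschitz with constant $L=c/\varepsilon$. Also, $|\Phi(z)-\|z-y^*\|_1|\le2W(z)$. If $\hat y$ is the node-wise argmax of a posterior mean $m$, then*
$$\Phi(m_0)\le4V_0,\qquad\|\hat y-y^*\|_1\le\Phi(m)+4W(m).$$

*Proof.* The gradient claims follow from the formula for $\psi'$. The function $\psi(x)-x$ is 1-Lipschitz and vanishes at 0 and 1, so its absolute value is at most $2x(1-x)$. The last two claims follow from $\|\hat y-m\|_1\le2W(m)$, applied also to $y^*$ and $m_0$. ∎

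### B.2 The upper bound in Theorem 2

Let $m_k,V_k$ be the posterior mean and variance at step $k$. For $k\ge1$, put $z_k=X_k/t_k$ and $g_k=|m_k-z_k|$. For $k<T$, put
$$\eta_k=1-\frac{t_k}{t_{k+1}},\qquad\ell_k=\frac{2\eta_k}{2-\eta_k}\le2.$$
Then $z_1=m_0$, $z_{k+1}=z_k+\eta_k(m_k-z_k)$, and $\Lambda=\sum_{k=1}^{T-1}\ell_k$.

The posterior at step $k$ attains
$$F_k=\min_\rho\Big\{\mathbb E_\rho|y-z_k|^2+\frac2{t_k}\mathrm{KL}(\rho\|p)\Big\}.$$
Thus $V_k+g_k^2\le F_k$. Taking $\rho=p$ gives $F_1\le V_0$. Using the posterior at step $k$ as a candidate at step $k+1$ gives
$$D_k:=F_k-F_{k+1}\ge\eta_k(2-\eta_k)g_k^2.$$

The segment from $z_k$ to $z_{k+1}$ lies within distance $g_k$ of $m_k$. By Lemma 1,
$$\Phi(z_{k+1})-\Phi(z_k)\le\eta_kg_k\big(c\sqrt{V_k}+Lg_k\big)\le\frac c2\sqrt{2\ell_kF_kD_k}+LD_k.$$
Since $2F_kD_k=F_k^2-F_{k+1}^2+D_k^2$, the right side is at most
$$\frac c2\sqrt{\ell_k(F_k^2-F_{k+1}^2)}+(c+L)D_k.$$
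By Cauchy–Schwarz, these terms sum to at most $(\frac c2\sqrt\Lambda+c+L)V_0$. Finally,
$$\Phi(m_T)-\Phi(z_T)\le g_T\big(c\sqrt{V_T}+Lg_T\big)\le(c+L)V_0.$$
Hence $\|\hat y-y^*\|_1\le(\frac c2\sqrt\Lambda+O(1/\varepsilon))V_0$. Choose $\varepsilon=\frac12(1+\Lambda)^{-1/8}$. ∎

### B.3 Proof of Theorem 3(a)

Let $Hf(t)=t^{-1}\int_0^tf(s)\,ds$. This averaging operator satisfies
$$t(Hf)'=f-Hf,\qquad H^{j+1}f(t)=\frac1t\int_0^t\frac{\ln^j(t/s)}{j!}f(s)\,ds.$$
Because $v$ is nonincreasing, each $H^{j+1}v-H^jv$ is nonnegative and has integral at most $v_0$ against $dt/t$. Put $g=Hv-v$.

**Lemma 2.** *Fix $t$, and let $a_s=\mathbb E[m_t\mid\mathcal F_s]-m_s$, where $\mathcal F$ is the Brownian filtration. Then*
$$\frac1t\int_0^t\mathbb E|m_t-m_s|^2ds\le g(t),\qquad\frac1t\int_0^t\mathbb E|a_s|^2ds\le\delta g(t).$$

*Proof.* For each $y$, the variable
$$\mathcal E_y=\exp\Big(\tau\int_0^t\langle y-m_s-a_s,dB_s\rangle-\frac{\tau^2}2\int_0^t|y-m_s-a_s|^2ds\Big)$$
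has mean one, since its integrand is bounded and adapted. Jensen's inequality gives
$$\mathbb E\sum_y\rho_t(y)\ln\frac{p(y)\mathcal E_y}{\rho_t(y)}\le0.$$
By (4), the logarithm equals
$$-\tau\int_0^t\langle a_s,dB_s\rangle+\frac12\int_0^t\Big[\delta\big(|y-m_s|^2-V_s\big)+\tau^2\big(2\langle a_s,y-m_s\rangle-|a_s|^2\big)\Big]ds.$$
Average over $\rho_t$, take expectations, and use $\mathbb E\langle a_s,m_t-m_s\rangle=\mathbb E|a_s|^2$. This yields
$$\int_0^t\big(\delta\,\mathbb E|m_t-m_s|^2+\tau^2\,\mathbb E|a_s|^2\big)ds\le\delta\,t\,g(t).$$
Both claims follow, since $\delta>0$ and $\mathbb E|a_s|^2\le\mathbb E|m_t-m_s|^2$. ∎

Let $f(t)=\mathbb E\Phi(m_t)$. Lemma 1 and conditioning on $\mathcal F_s$ give
$$f(t)-f(s)\le c\sqrt{v_s\,\mathbb E|a_s|^2}+\tfrac L2\mathbb E|m_t-m_s|^2.\tag{9}$$
Averaging over $s$ and using Lemma 2 shows that $f-Hf\le(c+L)v_0$ at all times. It follows that $f-H^2f\le2(c+L)v_0$.

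Next, average (9) with weight $\ln(t/s)$. Cauchy–Schwarz and Lemma 2 give
$$t(Hf+H^2f)'=f-H^2f\le c\sqrt{2\delta\,g\,H^3v}+\tfrac L2J,\tag{10}$$
where $J(t)=\int_0^\infty ue^{-u}\,\mathbb E|m_t-m_{te^{-u}}|^2du$.

To bound $J$, use the dilation-invariant norm $\|h\|^2=\int_0^\infty\mathbb E|h_t|^2\,dt/t$. For $z=Hm$, Lemma 2 gives $\|m-z\|^2\le v_0$. Since $tz'=m-z$, the triangle inequality gives $\|m_t-m_{te^{-u}}\|\le(2+u)\sqrt{v_0}$. Therefore $\int_0^\infty J\,dt/t\le18v_0$.

Also, $\sqrt{gH^3v}\le\sqrt{gHv}+\sqrt{g(H^3v-Hv)}$, and the last term has integral at most $\sqrt2v_0$ against $dt/t$. Integrating (10), and using the bounds on $f(0)$, $f-Hf$ and $f-H^2f$, we obtain
$$f(\lambda)\le c\sqrt{\delta/2}\int_0^\lambda\sqrt{gHv}\,\frac{dt}t+O(v_0/\varepsilon).\tag{11}$$

We split this integral at $1/K$. On binary vectors, $|y-m|^2$ is affine in $y$ with coefficients in $[-1,1]$, so its posterior variance is at most $KV_t$. Moreover, $\operatorname{tr}\Sigma_t^2\le KV_t/4$. By (6), $-v'\le Kv$, and hence $g(t)\le Ktv_0$. The interval $(0,1/K]$ thus contributes at most $2v_0$.

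Since $g=-t(Hv)'$, we have $\int_0^\infty gHv\,dt/t\le v_0^2/2$. The remaining interval contributes at most $v_0\sqrt{\ln(1+K\lambda)/2}$. Thus
$$f(\lambda)\le\Big(\frac c2\sqrt{\delta\ln(1+K\lambda)}+O(1/\varepsilon)\Big)v_0.\tag{12}$$
Apply Lemma 1 and choose $\varepsilon$ as before. ∎

### B.4 The upper bound in Theorem 3(b)

For finite $\lambda$, use $K\le2n$. Now let $\lambda=\infty$ and $\tau>0$. Constants may depend on $\tau$ and $C$.

**Case $v_0\ge1/8$.** By (4),
$$0\le\mathbb E\,\mathrm{KL}(\rho_t\|p)\le\tau\,\mathbb E\langle m_t-y^*,B_t\rangle+\tfrac t2(\delta Hv-v).$$
Truncating the coordinates of $B_t$ at $\sqrt{2t\ln(nC)}$ gives
$$\mathbb E\langle m_t-y^*,B_t\rangle\le\sqrt{2t\ln(nC)}\;\mathbb E\|m_t-y^*\|_1+\sqrt t.$$
For $t\le n$, this is $O(v_0\sqrt t\ln n)$ by (12). On $[\ln^4n,n]$, we therefore have
$$t(Hv)'\le-\tau^2Hv+O(v_0/\ln n).$$
At $t_*=(\ln n)^{4+\nu}$, it follows that $v\le Hv=O(v_0/\ln n)$.

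Use this bound on $[t_*,n]$ and $v_t\le\nu nC/t$ afterwards. They give $\int_{t_*}^\infty v\,dt/t=O(v_0)$, and the same holds for $Hv=v+g$. By Cauchy–Schwarz, times beyond $t_*$ contribute $O(v_0)$ to (11). Since $\ln(1+Kt_*)\le(1+o(1))\ln n$, we conclude that
$$\mathbb E\|\hat y_\infty-y^*\|_1\le R_nv_0,\qquad R_n=(4/\pi+o(1))\sqrt{\delta\ln n}.$$

**Case $v_0<1/8$.** Let $\sigma$ be the first time that $V_t=1/8$. No coordinate of $m_t$ reaches $1/2$ by time $\sigma$, so the Bayes labeling remains $y^*$. If $\sigma=\infty$, the output is $y^*$. The supermartingale property gives $\Pr(\sigma<\infty)\le8v_0$. Restarting at $\sigma$ gives the bound $8v_0\cdot R_n/8=R_nv_0$. ∎

## C Matching lower bounds

We use two classes and encode each label by one bit. Relative to one-hot encoding, this multiplies time by two, which affects neither claim. The hard distributions are mixtures in which the decoder moves from a dominant component through a chain of rare ones.

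### C.1 A chain of components

Let $k(t)=\max\{k:t_k\le t\}$. Let $\alpha^k$ be the law of $k(s)$ for $s$ uniform on $[0,t_k)$. Let $\mathcal D_k$ be the set of probability vectors on $\{0,\dots,T\}$ that stochastically dominate $\alpha^k$. These sets decrease with $k$.

For functions $\theta_0,\dots,\theta_T$ with values in $[0,1]$, put
$$W(\theta)=\int\theta(1-\theta),\qquad S_j(\alpha)=\Big\|\theta_j-\sum_l\alpha_l\theta_l\Big\|_2^2+\delta W(\theta_j).$$
Let $\eta_k,\ell_k$ be as in Appendix B.2, and put $\eta_*=\min_{k<T}\eta_k$.

**Lemma 3.** *Fix $\delta\in(0,1]$ and $\xi>0$. For every schedule with sufficiently large $\Lambda$, there are such functions on a probability space, and a number $\gamma>0$, satisfying:*

1. *$\theta_T$ takes values in $\{0,1\}$, and $\int\theta_T\ge(4/\pi-\xi)\sqrt{\delta\Lambda}\int\theta_0$.*
2. *$S_k(\alpha)\le S_j(\alpha)-\gamma$ whenever $j<k$ and $\alpha\in\mathcal D_k$.*
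3. *Both $\gamma$ and $\int\theta_0$ are $\Omega_{\delta,\xi}((\eta_*/\Lambda)^2)$.*

*Proof.* We work on a finite measure space and normalize at the end. Fix a large integer $M$. Constants may depend on $M$ and $\delta$. Put
$$\delta'=(1-2/M)\delta,\qquad\delta''=(1-1/M)\delta,\qquad w_i=\sqrt{1-i/M}.$$
For $1\le i\le M$, define $b_i>0$ by $2\Lambda b_i^2/M=\delta'(w_{i-1}-w_i)$. The $b_i$ increase with $i$ and are $\Theta(\Lambda^{-1/2})$.

*Step 1: positions.* Set $\eta_T=\ell_T=0$. Split $1,\dots,T$ into $M$ consecutive groups, each with $\sum\ell_k=\Lambda/M+O(1)$. For $k$ in group $i$, define
$$a_k=b_i,\qquad g_k=\frac{2a_k}{2-\eta_k},\qquad\bar s_k=\sum_{1\le j<k}\ell_ja_j,\qquad s_k=\bar s_k+g_k.$$
Set $s_0=g_0=0$. Since $\bar s_{k+1}=\bar s_k+\eta_k(s_k-\bar s_k)$, we have $\bar s_k=\sum_j\alpha_j^ks_j$. Since the $a_k$ are nondecreasing,
$$s_k-s_{k-1}=g_k-(1-\eta_{k-1})g_{k-1}\ge b_1\eta_*/2.$$
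Consequently,
$$e_k:=(s_k-s_{k-1})(s_k+s_{k-1}-2\bar s_k)=g_k^2-(1-\eta_{k-1})^2g_{k-1}^2\ge b_1^2\eta_*/2.$$
For $k$ in group $i$ and large $\Lambda$,
$$\sum_{j=1}^ke_j=g_k^2+2\sum_{1\le j<k}\ell_ja_j^2\le\delta'(1-w_i)+O(1/\Lambda)\le\delta''(1-w_i).$$
Thus $U_k:=1-\sum_{j=1}^ke_j/\delta''$ is at least $w_i$, and $U_0=1$.

*Step 2: a curve that flips labels.* Let $r_i$ be the value of $\bar s_k$ at the first index of group $i$. For each $i<M$, take a separate interval
$$\Omega_i=\Big[0,\ \frac{r_{i+1}-r_i}{2\sqrt{w_i}}-\frac\pi2\Big]$$
with density $16w_i/\pi$. Let $\zeta(x)$ equal $\sin^2x$ on $[0,\pi/2]$, zero to the left, and one to the right. Define
$$\theta(s)(u)=\zeta\Big(\frac{s-r_i}{2\sqrt{w_i}}-u\Big),\qquad u\in\Omega_i.$$
On $\Omega_i$, this curve rises from 0 to 1 as $s$ crosses $[r_i,r_{i+1}]$. We have $\int\zeta'^2=\pi/4$ and $\int\zeta(1-\zeta)=\pi/16$. The curve is therefore 1-Lipschitz in $L^2$, and $W(\theta(s))\le w_i$ for $s\ge r_i$. In particular, $\theta(s_0)=0$, $\theta(s_T)=1$ and $W(\theta(s_k))\le U_k$.

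Since $r_{i+1}-r_i=b_i(\Lambda/M+O(1))$, the intervals have total measure
$$\frac8\pi\sqrt{\frac{\delta'\Lambda}2}\cdot\frac1M\sum_{i=1}^{M-1}\sqrt{\frac{w_i}{w_{i-1}+w_i}}+O(1).$$
The average tends to $1/\sqrt2$ as $M\to\infty$. Choosing $M$ and then $\Lambda$ large makes the measure at least $(4/\pi-\xi)\sqrt{\delta\Lambda}$.

For $\alpha\in\mathcal D_k$ and $z=\sum_l\alpha_l\theta(s_l)$, we claim that
$$\|\theta(s_k)-z\|_2^2-\|\theta(s_{k-1})-z\|_2^2\le e_k.\tag{13}$$
The left side equals $\langle\theta(s_k)-\theta(s_{k-1}),\,\theta(s_k)+\theta(s_{k-1})-2z\rangle$. By monotonicity, replacing $\alpha$ by $\alpha^k$ can only increase it. As $\alpha^k$ is supported below $k$, the Lipschitz bound then gives (13).

*Step 3: a reserve of variance.* Put $\gamma_0=b_1^2\eta_*/(4M)$, and add a set $\Omega_0$ of measure $R=2/\gamma_0$. On the earlier intervals, let $\theta_k=\theta(s_k)$. On $\Omega_0$, let $\theta_k=(U_k-W(\theta(s_k)))/R$ for $k<T$, and let $\theta_T=0$.

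Then $\int\theta_0=1$ and $W(\theta_T)=0\le U_T$. For $k<T$, we have $U_k-1/R\le W(\theta_k)\le U_k$. The new set contributes at most $1/R$ to each squared distance. By (13), every $\alpha\in\mathcal D_k$ satisfies
$$S_{k-1}(\alpha)-S_k(\alpha)\ge(\delta/\delta''-1)e_k-2/R\ge\gamma_0.$$
The sets $\mathcal D_k$ are nested, so the same margin holds for all $j<k$. The total measure is $O(\Lambda/\eta_*)$, and normalizing proves all three claims. ∎

We can replace the probability space by $N$ equally weighted points $\omega_1,\dots,\omega_N$. Sampling independently and summing variances shows that some choice approximates all integrals of $\theta_j$ and $\theta_j\theta_l$ within $O(T/\sqrt N)$. This also approximates each $S_j(\alpha)$ within $O(T/\sqrt N)$, uniformly in $\alpha$. Note that $S_j$ is $O(1)$-Lipschitz in total variation.

Both constructions below use a mixture
$$p=\sum_j\pi_jP_j,\qquad\pi_0=1-\frac1n,\qquad\pi_j=\frac1{nT}\quad(j\ge1).$$
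In both, $\mathbb E_p\|y\|_1=(1+o(1))\,n\int\theta_0$, and $P_T$ is a point mass at a labeling $y^\dagger$ with $(1+o(1))\,n\int\theta_T$ ones. We have
$$\mathrm{OPT}\le\mathbb E_p\|y\|_1,\qquad\operatorname{err}(y^\dagger)\ge\|y^\dagger\|_1-\mathbb E_p\|y\|_1.$$
By Lemma 3, it suffices to show that the decoder returns $y^\dagger$ with probability $1-o(1)$, and then let $\xi\to0$.

### C.2 The lower bound in Theorem 2

Fix the schedule and apply Lemma 3 with $\delta=1$. Replace each point $\omega_i$ by a block of $N$ nodes, so that $n=N^2$, and let $N\to\infty$. Let $P_j$ be uniform over labelings with exactly $\lfloor N\theta_j(\omega_i)\rfloor$ ones in block $i$. Denote its mean by $\tilde\theta_j$.

If $z$ is constant on blocks, every $y$ in the support of $P_j$ satisfies
$$|y-z|^2=|\tilde\theta_j-z|^2+W(\tilde\theta_j).$$
Hence, when $X/t=\sum_l\alpha_l\tilde\theta_l$, the posterior is a mixture of the same $P_j$, with weights proportional to
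$$\pi_j\exp\Big(-\frac{nt}2\big(S_j(\alpha)+o(1)\big)\Big).$$

By (1), $X_k/t_k$ has this form, with $\alpha$ the time average of the earlier posterior weights. Suppose that at each step $j<k$, the posterior gives weight $1-o(1)$ to indices at least $j$. This is trivial for $j=0$. Then $\alpha$ is within $o(1)$ of $\mathcal D_k$, and Lemma 3 gives the same conclusion at step $k$. At step $T$, the weight of $P_T$ tends to one, so the output is $y^\dagger$. ∎

### C.3 The lower bound in Theorem 3(b)

Fix a small $\xi>0$. Use the auxiliary schedule $t_k=n^{-1+\xi}e^{(k-1)\xi}$ for $k\ge1$, with $T$ maximal subject to $t_T\le n^{-\xi}$. Then $\Lambda=(1-O(\xi))\ln n$ and $T=O(\ln n)$. Lemma 3 gives $\gamma,\int\theta_0=\Omega(\ln^{-2}n)$.

Take $N=n$. Let $P_j$ have independent Bernoulli coordinates with means $\theta_{ji}=\theta_j(\omega_i)$.

With probability $1-o(1)$, we have $|B_{t,i}|\le\sqrt{\max(t,t_1)}\,\ln n$ for all $i$ and $t\le t_T$, and
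$$\Big|\sum_i\theta_{ji}B_{t,i}\Big|\le\sqrt{nt}\,\ln n,\qquad\Big|\sum_i\theta_{ji}(1-\theta_{ji})(B_{t,i}^2-t)\Big|\le t\sqrt n\,\ln^2n$$
for all $j$ and $t\in[t_1,t_T]$. The first two bounds follow from the Gaussian maximal inequality on each schedule interval. For the third, Doob's $L^2$ inequality gives failure probability $O(\ln^{-4}n)$ for each of $O(\ln^2n)$ pairs of an interval and an index. We work on this event.

Let $q_t$ be the posterior weights of the components, and put $\alpha(t)=t^{-1}\int_0^tq_s\,ds$. Set $h_i=X_{t,i}-t/2$. Tilting changes a Bernoulli mean by at most $|h_i|/4$, which is $O(n^{-\xi/2}\ln n)$ up to time $t_T$. Thus
$$h_i=t\Big(\sum_l\alpha_l(t)\theta_{li}-\frac12+O(n^{-\xi/2}\ln n)\Big)+\tau B_{t,i}.$$
The log-likelihood of component $j$ is
$$\sum_i\ln\big(1-\theta_{ji}+\theta_{ji}e^{h_i}\big)=\sum_i\Big(\theta_{ji}h_i+\tfrac12\theta_{ji}(1-\theta_{ji})h_i^2+O(|h_i|^3)\Big).$$
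Substitute the Brownian estimates and use the identity
$$\theta\big(z-\tfrac12\big)+\tfrac{\tau^2}2\theta(1-\theta)=\tfrac12z^2-\tfrac12\big((\theta-z)^2+\delta\theta(1-\theta)\big).$$
Uniformly on $[t_1,t_T]$, this gives
$$q_t(j)\propto\pi_j\exp\Big(-\frac{nt}2\big(S_j(\alpha(t))+O(n^{-\xi/3})\big)\Big).$$

Call $t$ *good* if $q_t$ gives weight at most $1/n$ to indices below $k(t)$. Every $t<t_1$ is good. On $[t_1,t_T]$, we have $nt\ge n^\xi$, so Lemma 3 shows that $t$ is good whenever $\alpha(t)$ is within $2/n$ of $\mathcal D_{k(t)}$ in total variation.

Suppose that bad times exist in $[t_1,t_T]$, and let $t'$ be their infimum. Take $t\in[t',(1+1/n)t']$ with $t\le t_T$. For each $s\le t$, move the mass of $q_s$ below $k(s)$ up to $k(s)$. This changes $\alpha(t)$ by at most $2/n$ and produces a member of $\mathcal D_{k(t)}$. Every such $t$ is therefore good, a contradiction. Hence $\rho_{t_T}(y^\dagger)\ge1-1/n$.

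Finally, apply (7) with $A=\{y^\dagger\}$. The drift of $\rho_t(y^\dagger)$ is nonnegative while this weight is at least $1/2$. By optional stopping, it ever falls to $1/2$ after $t_T$ with probability at most $2/n$. With probability $1-o(1)$, the decoder thus returns $y^\dagger$ for every $\lambda\ge t_T$. Since $t_T\to0$, this completes the proof. ∎
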